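\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\lin}{\mathrm{lin}}

\title{How Little Exploration Do You Need?\\
\large Exact Regret of UCB$^\tau$ and of Bandits with a Known Minimum Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exploration bonus may decay faster than $1/\sqrt n$ when the best arm is known to lead by a margin. Chen and Lu showed that their algorithm UCB$^\tau$, with bonus $(\alpha\log t/n)^\tau$, comes arbitrarily close to the Lai--Robbins constant. We find the exact threshold on $\alpha$ for logarithmic regret, the regret above it up to $O(1)$, and the polynomial exponent below it. At $\tau=1$ the best constant is four times smaller than their guarantee. We then optimize over all policies. For $K$ $\sigma$-subGaussian arms with gaps in a known range $[d,D]$, $D\ge2d$, the minimax regret is $\frac{(K-1)\sigma^2}{2d}H(T)+O(1)$, where $H(T)=\log T$ for $K=2$ and $H(T)=\log T-\log\log T$ for $K\ge3$. If the horizon is unknown, the optimal $H(T)$ is the sum of all iterated logarithms of $T$ for $K=2$, and $\log T$ for $K\ge3$. One family of UCB policies attains all four rates.
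\end{abstract}

\section{Introduction}

An upper confidence bound (UCB) policy adds a bonus to each empirical mean and plays the largest sum. The bonus protects the best arm against an unlucky start, at the price of extra pulls of every other arm. If the best arm is known to lead by a margin, less protection should be enough.

\citet{CL} pursued this idea with the algorithm UCB$^\tau$, whose index is
\begin{equation}\label{eq:ucbtau}
I_a(t)=\hat\mu_a(t-1)+\Big(\frac{\alpha_a\log t}{N_a(t-1)}\Big)^{\tau},\qquad \tau\ge\tfrac12 .
\end{equation}
Write $k=1/(2\tau)$. Their main theorem assumes that the exploration mass of the optimal arm satisfies $\alpha_*>\beta_a(\tau)\triangleq 2k^{2k}\sigma_*^2/\Delta_a^{2-1/\tau}$. It concludes that, for $0<\eta<k$,\footnote{The printed statement has a further factor $1/2$, which appears neither in its proof nor in the remark restating it. By our Theorem~\ref{thm:exact}, the bound with that factor fails at $\tau=1/2$. We compare with the form they prove.}
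\begin{equation}\label{eq:old}
\E[N_a(T)]\le(1-2\tau\eta)^{-1/\tau}\,(2\tau)^{1/\tau}\,\frac{\alpha_a}{\Delta_a^{1/\tau}}\log T+O(1).
\end{equation}
When all arms share one mass, the best coefficient available from \eqref{eq:old} is the constant $2\sigma_*^2/\Delta_a^2$ of \citet{LR}. Standard UCB reaches that constant knowing nothing about the gaps. So \eqref{eq:old} leaves open how much UCB$^\tau$ gains from its prior knowledge, and how much any policy could gain.

\medskip\noindent\textbf{Outline of Contributions.\quad}
We answer both questions up to an additive constant. Let $B(k)=k^k(1-k)^{1-k}$, with $0^0=1$. The true threshold of UCB$^\tau$ is
\begin{equation}\label{eq:sharp}
\beta_a^\sharp(\tau)\triangleq\frac{2B(k)^2\sigma_*^2}{\Delta_a^{2-1/\tau}}=(1-k)^{2-2k}\beta_a(\tau).
\end{equation}
Theorem~\ref{thm:exact} shows that $\alpha_*>\beta_a^\sharp(\tau)$ implies
\[
\E[N_a(T)]=\frac{\alpha_a}{\Delta_a^{1/\tau}}\log T+O(1).
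\]
For every $\tau>1/2$ the hypothesis is strictly weaker than that of \eqref{eq:old}, the coefficient is strictly smaller, and the conclusion is an equality. Theorem~\ref{thm:under} shows that the threshold cannot be lowered.

Next we introduce Gap-UCB (Algorithm~\ref{alg}), which takes a lower bound $d$ on the gaps. Theorem~\ref{thm:gap} bounds its regret on each instance. Theorem~\ref{thm:minimax} shows that it is minimax optimal up to $O(1)$, for every $K$, with or without a known horizon. The closest earlier results concern two arms, an exactly known gap and a known horizon. There \citet{GKL} found the leading term $\frac{\sigma^2}{2d}\log T$, and \citet{Jin} attained it with remainder $O(\sqrt{\log T})$. In that special case we reduce the remainder to $O(1)$ and prove a lower bound of the same precision.

\medskip\noindent\textbf{Limitation.\quad}
The gains require a valid lower bound on the gaps. Our additive constants depend on $K$, $\sigma$ and the range of the gaps, and we have not optimized them. The lower bounds for anytime policies hold along a sequence of horizons. We report no simulations.

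\medskip\noindent\textbf{Takeaway for practitioners.\quad}
Within the UCB$^\tau$ family, take $\tau=1$ and $\alpha$ slightly above $\sigma^2/(2d)$, which approaches the minimax leading constant. If some gaps may be much larger than $d$, use the bonus $c^{\sh}$ below, which has the optimal leading constant on every Gaussian instance of the class.

\begin{algorithm}[h]
\caption{Gap-UCB}\label{alg}
\KwIn{noise level $\sigma$, gap bound $d$, schedule $h$}
With $\ell(t)=\log t+3\log(1+\log t)$, define
$c^{\sh}_{t,n}=\big(\sigma\sqrt{2\ell(t)/n}-d\big)_+$ and $c^{\lin}_{t,n}=\sigma^2h(t)/(2dn)$\;
Pull each arm once\;
\For{$t=K+1,K+2,\dots$}{
Call round $t$ \emph{separated} if the two largest empirical means differ by at least $d/2$\;
For each arm $a$, with $n=N_a(t-1)$, set $c_a(t)=\min\{c^{\sh}_{t,n},c^{\lin}_{t,n}\}$ if round $t$ is separated, and $c_a(t)=c^{\sh}_{t,n}$ otherwise\;
Pull an arm maximizing $I_a(t)=\hat\mu_a(t-1)+c_a(t)$\;}
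\end{algorithm}

\section{Formalism}

\textbf{Notation.\quad} Logarithms are natural and $x_+=\max\{x,0\}$. The sum of iterated logarithms is defined by $\Lambda(x)=0$ for $0\le x\le1$ and $\Lambda(x)=\log x+\Lambda(\log x)$ for $x>1$. That is,
\[
\Lambda(x)=\log x+\log\log x+\log\log\log x+\cdots,
\]
continued as long as the terms are positive. Notation used only in proofs is collected in Appendix~\ref{app:setting}.

\subsection{Warm-up: Stochastic MAB}

There are $K\ge2$ independent arms. The rewards of arm $a$ are i.i.d.\ with mean $\mu_a$ and are $\sigma_a$-subGaussian for some $\sigma_a>0$, meaning that $\E e^{\lambda(X-\mu_a)}\le e^{\lambda^2\sigma_a^2/2}$ for all real $\lambda$. The optimal arm is unique and is denoted by $*$. The gaps are $\Delta_a=\mu_*-\mu_a$.

A policy $\pi$, possibly randomized, pulls arm $A_t$ in round $t$. After that round, arm $a$ has been pulled $N_a(t)$ times and has empirical mean $\hat\mu_a(t)$. The regret on an instance $\phi$ and on a class $\G$ of instances is
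\[
R_T(\phi,\pi)=\sum_{a\ne*}\Delta_a\E[N_a(T)],\qquad R_T(\G,\pi)=\sup_{\phi\in\G}R_T(\phi,\pi).
\]
A policy is \emph{anytime} if it does not depend on $T$. Throughout, $T\ge3$.

\subsection{Environment Class and Prior Knowledge}

\begin{definition}
The class $\G_K(\sigma,d,D)$ consists of the $K$-armed instances with $\sigma$-subGaussian arms and $0<d\le\Delta_a\le D$ for all $a\ne*$. The value of $\mu_*$ is unrestricted.
\end{definition}

We also use the class $\Psi^s_K(\gamma)$ of \citet{CL}, defined by $\max_a\sigma_a\le\gamma(\min_{a\ne*}\Delta_a)^s$. It contains $\G_K(\gamma d^s,d,D)$ for all $d\le D$.

\subsection{Upper Confidence Bound}

Both algorithms pull each arm once and then maximize $I_a(t)=\hat\mu_a(t-1)+c_a(t)$, with any tie-breaking rule. Most of our analysis uses only the following property.

\begin{definition}
Let $\kappa\in(0,1)$. A nonnegative, possibly history-dependent bonus is \emph{$\kappa$-regular} if for all $t>K$ and all $a$, with $n=N_a(t-1)$,
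\[
c_a(t)\ge\kappa\sqrt{\frac{\log t}{n}}\ \text{ when } n\le\kappa\log t,\qquad
c_a(t)\le\frac1\kappa\sqrt{\frac{\log t}{n}}\ \text{ when } n\ge\log t .
\]
\end{definition}

UCB$^\tau$ with positive masses is regular, because $x^\tau\ge\sqrt x$ for $x\ge1$ and $x^\tau\le\sqrt x$ for $x\le1$. Call a deterministic schedule $h$ \emph{admissible} if it is nondecreasing and
\[
\log t-\log(1+\log t)\le h(t)\le\ell(t).
\]
Then $\frac14\log t\le h(t)\le\ell(t)\le4\log t$ for $t\ge3$. Hence Gap-UCB is regular, with $\kappa$ depending only on $\sigma$ and $d$.

\section{Regret Analysis}\label{sec:regret}

The usual argument fixes a level between $\mu_a$ and $\mu_*$. It charges each pull of $a$ either to $I_a$ lying above that level or to $I_*$ lying below it. The first charge is smallest when the level is near $\mu_*$, and the second when it is near $\mu_a$, so any single level loses a constant factor for $\tau>1/2$.

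We use both extreme levels, roughly $\mu_*-1/\log t$ and $\mu_a+1/\log t$, and show that the rounds with $I_*$ between them cost only $O(1)$. A renewal argument then counts the ordinary pulls to within $O(1)$. The proofs are in Appendix~\ref{app:regret}.

\subsection{Distribution-dependent regret}

\begin{theorem}\label{thm:exact}
Run UCB$^\tau$ with $1/2\le\tau<\infty$ and positive masses, and let $a$ be sub-optimal. If $\alpha_*>\beta^\sharp_a(\tau)$, then
\[
\E[N_a(T)]=\frac{\alpha_a}{\Delta_a^{1/\tau}}\log T+O(1).
\]
If $\alpha_*=\beta_a^\sharp(\tau)$, then $\E[N_a(T)]=O(\log T)$. The implied constants depend on the instance, the masses and $\tau$.
\end{theorem}

\begin{remark}
Suppose all gaps are equal, and let a common mass decrease to $\beta^\sharp_a(\tau)$. The coefficient tends to $B(k)^2\cdot2\sigma_*^2/\Delta_a^2$. The factor $B(k)^2$ is below $1$ for all $\tau>1/2$, and takes its minimum $1/4$ at $\tau=1$. This does not contradict \citet{LR}, because the same policy has polynomial regret on instances with smaller gaps (Theorem~\ref{thm:under}).
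\end{remark}

\begin{theorem}\label{thm:gap}
There is $C=C(K,\sigma,d,D)$ such that, for every admissible $h$, every instance in $\G_K(\sigma,d,D)$ and every $T$, Gap-UCB satisfies
\begin{equation}\label{eq:gap}
R_T\le\sum_{a\ne*}\min\Big\{\frac{\sigma^2h(T)}{2d},\ \frac{2\sigma^2\Delta_a\,\ell(T)}{(\Delta_a+d)^2}\Big\}+C\,Q_T+C,
\qquad Q_T\triangleq\sum_{\sqrt{\log T}<t\le T}e^{-h(t)} .
\end{equation}
If $K\ge3$ and all gaps are at most $5d/4$, the term $C\,Q_T$ can be dropped.
\end{theorem}

\begin{remark}\label{rem:GL}
For $h=\ell$ we have $c^{\lin}\ge c^{\sh}$ and $Q_T=O(1)$. The plain index $\hat\mu+c^{\sh}$ therefore has regret at most
\[
\sum_{a\ne*}\frac{2\sigma^2\Delta_a}{(\Delta_a+d)^2}\log T+O(\log\log T).
\]
On Gaussian instances of variance $\sigma^2$, this coefficient is optimal among policies whose regret is $T^{o(1)}$ whenever the gaps are at least $d$. That lower bound is of the standard type of \citet{GL}, and we recall its proof after Lemma~\ref{lem:change}.
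\end{remark}

\subsection{Minimax regret}

\begin{theorem}\label{thm:minimax}
Let $\G=\G_K(\sigma,d,D)$ with $d\le D<\infty$, and assume $D\ge2d$ if $K\ge3$. Put $r_K=(K-1)\sigma^2/(2d)$ and define
\[
\begin{array}{l|cc}
 & K=2 & K\ge3\\\hline
H^{\rm fix}(T) & \log T & \log T-\log\log T\\
H^{\rm any}(T) & \Lambda(T) & \log T
\end{array}
\]
\begin{itemize}
\item[(a)] If the horizon is known, then $\inf_\pi R_T(\G,\pi)=r_KH^{\rm fix}(T)+O(1)$.
\item[(b)] Some anytime policy has $R_T(\G,\pi)\le r_KH^{\rm any}(T)+O(1)$. Every anytime policy has
\[
\limsup_{T\to\infty}\big[R_T(\G,\pi)-r_KH^{\rm any}(T)\big]>-\infty .
\]
\end{itemize}
The $O(1)$ terms depend only on $(K,\sigma,d,D)$. Gap-UCB attains the upper bounds, and the lower bounds use only Gaussian instances.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Take $h(t)=\min\{\ell(t),g(t)\}$, with $g(t)$ as follows and $\omega\ge0$ chosen below:
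\[
\begin{array}{l|cc}
 & K=2 & K\ge3\\\hline
\text{known horizon} & \log T & \log T-\log(1+\log T)+\omega\\
\text{anytime} & \Lambda(t) & \log t+\omega
\end{array}
\]
For a known horizon, set $h(t)=\ell(t)$ when $t>T$. All four schedules are admissible. For $t\le T$ we have $e^{-h}\le e^{-\ell}+e^{-g}$, and $\sum_te^{-\ell(t)}<\infty$.

If $K=2$, then $Q_T=O(1)$, using Lemma~\ref{lem:Lambda} in the anytime case. So \eqref{eq:gap} gives the claim.

Let $K\ge3$. If all gaps are at most $5d/4$, the last sentence of Theorem~\ref{thm:gap} gives the claim. Otherwise some $\Delta_a>5d/4$, and for this arm
\[
\frac{2\Delta_a}{(\Delta_a+d)^2}\le\frac{80}{81}\cdot\frac1{2d},
\qquad \frac{80}{81}\,\ell(T)\le h(T)-\frac{\log T}{100}+O(1).
\]
Both schedules have $Q_T\le e^{-\omega}\log T+O(1)$. Thus \eqref{eq:gap} yields
\[
R_T\le r_Kh(T)+\Big(Ce^{-\omega}-\frac{\sigma^2}{200d}\Big)\log T+O(1).
\]
Since $C$ does not depend on $h$, we can fix $\omega=\omega(K,\sigma,d,D)$ that makes the bracket negative.
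\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Open problem.} How do the additive constants in Theorem~\ref{thm:minimax} behave when $K$ grows, or $d$ shrinks, with $T$?

\section{Risk Analysis}\label{sec:risk}

\subsection{High probability bound}

A small bonus carries the risk that the optimal arm is abandoned. The next result bounds this risk for UCB$^\tau$ without a logarithmic prefactor, which is what the critical case of Theorem~\ref{thm:exact} needs. Let $\hat\mu_{*,n}$ be the mean of the first $n$ rewards of the optimal arm, and set
\[
\rho(y)\triangleq\frac{\alpha_*\,y^{2-1/\tau}}{2B(k)^2\sigma_*^2},\qquad
\rho_a\triangleq\rho(\Delta_a)=\frac{\alpha_*}{\beta_a^\sharp(\tau)} .
\]

\begin{proposition}\label{prop:trap}
For $y>0$ and $t\ge2$,
\[
\P\Big(\exists n\ge1:\ \hat\mu_{*,n}+(\alpha_*\log t/n)^\tau\le\mu_*-y\Big)\le C\,t^{-\rho(y)}.
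\]
Here $C$ depends only on $\tau$ if $\tau>1/2$, and $C=2\sigma_*^2/y^2$ if $\tau=1/2$.
\end{proposition}

\subsection{The price of under-exploration}

\begin{theorem}\label{thm:under}
If $\rho_a<1$, then UCB$^\tau$ has $\E[N_a(T)]=O(T^{1-\rho_a})$. If the optimal arm is Gaussian with variance $\sigma_*^2$ and $\rho_{\min}\triangleq\min_{a\ne*}\rho_a<1$, then
\[
R_T=T^{1-\rho_{\min}+o(1)}.
\]
\end{theorem}

Theorems~\ref{thm:exact} and~\ref{thm:under} together settle the tuning of UCB$^\tau$. With a common mass $\alpha$, its regret is $O(\log T)$ on every instance of $\Psi_K^{1-k}(\gamma)$ \emph{if and only if} $\alpha\ge2B(k)^2\gamma^2$. Indeed, $\beta_a^\sharp(\tau)\le2B(k)^2\gamma^2$ throughout the class, with equality for Gaussian arms of common variance and common gap such that $\sigma=\gamma\Delta^{1-k}$.

\section{Discussion}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
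$\tau$ & $1/2$ & $3/4$ & $1$ & $2$ & $4$\\\hline
Threshold on the mass, $(1-k)^{2-2k}$ & 1 & 0.48 & 0.50 & 0.65 & 0.79\\
Coefficient at a given mass, $k^{2k}$ & 1 & 0.58 & 0.50 & 0.50 & 0.59\\
Coefficient after tuning, $B(k)^2$ & 1 & 0.28 & 0.25 & 0.32 & 0.47
\end{tabular}
\caption{Ratios of the exact values in Theorem~\ref{thm:exact} to those of \citet{CL}, as $\eta\to0$.}
\end{table}

\noindent\textbf{UCB$^\tau$ is an envelope of shifted bonuses.\quad}
The weighted AM--GM inequality gives, for $x>0$,
\[
\sup_{d>0}\big(\gamma d^{1-k}\sqrt{2x}-d\big)=\big(2B(k)^2\gamma^2x\big)^\tau .
\]
Take $x=\log t/n$. The critical UCB$^\tau$ bonus is then the supremum of the bonuses $\sigma\sqrt{2\log t/n}-d$ over the pairs $(\sigma,d)$ allowed by $\Psi_K^{1-k}(\gamma)$. When $\sigma$ and $d$ are known separately, one of these bonuses is enough.

\medskip\noindent\textbf{Why a third arm matters.\quad}
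The hardest instances have all gaps equal to $d$. With two arms, such an instance is confused with another hardest instance, where there is no spare regret to pay for a mistake. With three arms, $(d,0,0)$ is confused with $(d,2d,0)$. The latter is easier by a multiple of $\log T$, so it tolerates a mistake probability that is $\log T$ times larger. The separation test in Gap-UCB keeps such mistakes away from the hardest instances, where underestimating the best arm leaves two other arms nearly tied.

\appendix

\section{Problem Settings and Notations}\label{app:setting}

We draw an infinite sequence of rewards for each arm in advance, and the $n$-th pull of the arm reveals the $n$-th term. Let $S_{a,n}$ be the sum of the first $n$ terms minus $n\mu_a$, and let $\xi_{a,n}=S_{a,n}/n$.

\emph{Block $j$} consists of the rounds with $e^{j-1}<t\le e^j$. Define the events
\begin{align*}
E_{a,j}&=\{|S_{a,n}|\le j^{1/4}\sqrt n\ \text{ for all } n\le e^j\},\\
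O_j&=\{|\xi_{a,n}|\le1/j\ \text{ for all } a \text{ and all } n\ge e^{j/2}\},\\
G_j&=O_j\cap\textstyle\bigcap_aE_{a,j}.
\end{align*}
For a sub-optimal arm $a$ and a round $t>K$ in block $j$, the \emph{trap event} is
\[
\Gamma_{a,t}=\{A_t=a,\ I_*(t)\le\mu_a+1/j\}.
\]
We set $\Gamma_{a,t}=\emptyset$ for $t\le K$.

In the upper bounds, $C$ denotes a positive constant that may change between occurrences, and $j_0$ is a sufficiently large integer. Both depend only on $(K,\sigma,d,D,\kappa)$, so for Gap-UCB they are uniform in $h$ and in the instance. We always require $2/j_0\le d/16$ and $e^{j_0-3}>K$. For UCB$^\tau$ we take $\sigma=\max_a\sigma_a$, let $d$ and $D$ be the smallest and largest positive gap, and allow the constants to depend also on $\tau$, $\sigma_*$ and the masses.

\section{Related Works}

\citet{CL} introduced UCB$^\tau$. The factor $B(k)$ comes from the weighted AM--GM step in their proof, which they apply at the distance $(1-k)\Delta_a$ below $\mu_*$. Their one-level decomposition follows \citet{AMS}.

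The index with $\tau=1$ is older. \citet{CK} showed that the bonus $g(t)/n$ has pseudo-regret asymptotic to $(K-1)g(T)$ almost surely. Almost sure statements do not detect the threshold, which is caused by rare events. \citet{Liu} obtained the same index by reward biasing, and proved logarithmic expected regret for $\alpha\ge128\sigma^2/d$ in our notation. The exact requirement is $\alpha\ge\sigma^2/(2d)$.

For the square-root bonus and two Gaussian arms, \citet[Theorem~6]{Guo} give the threshold, the leading constant and the polynomial exponent. \citet{RZ} prove sharp non-asymptotic upper bounds for Gaussian square-root indices.

\citet{BPR} showed that knowing the gap alone does not allow bounded regret. The idea of shifting a confidence bound by the known gap is from the $\Delta$-UCB algorithm of \citet{GKL}. Leading constants for general structured classes are the subject of \citet{GL} and \citet{CMP}, so we do not claim the constant in Remark~\ref{rem:GL} as new. The level $\ell(t)$ is essentially that of \citet{GC}. A minimum of a $1/n$ and a $1/\sqrt n$ bonus was used by \citet{SZZ} to control regret tails.

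Negative $\log\log T$ terms in unstructured bandits appear in \citet{HT} and \citet{GMS}, and our known-horizon lower bound for $K\ge3$ is a direct use of the method of the latter. The other three lower bounds also charge the policy for its rare long runs of mistakes. The function $\Lambda$ is familiar from universal coding of the integers \citep{Ris}. Lemma~\ref{lem:cross} is an elementary estimate in the spirit of nonlinear renewal theory \citep{Wood}.

\section{Technical Results}

In this section $S_n$ is a sum of $n$ i.i.d.\ centered $\sigma$-subGaussian variables.

\begin{fact}[Ville's inequality]\label{fact:ville}
For real $\lambda$ and $x>0$, $\P(\exists n:\lambda S_n-\lambda^2\sigma^2n/2\ge x)\le e^{-x}$. Choosing $\lambda=2y/\sigma^2$, $x/(\sigma^2N)$ and $y/\sigma^2$ gives, for $x,y,N>0$,
\begin{align}
\P(\exists n: S_n\ge x+yn)&\le e^{-2xy/\sigma^2},\label{eq:line}\\
\P(\exists n\le N: S_n\ge x)&\le e^{-x^2/(2\sigma^2N)},\label{eq:max}\\
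\P(\exists n\ge N: S_n\ge yn)&\le e^{-Ny^2/(2\sigma^2)}.\label{eq:tail}
\end{align}
The same bounds hold for $-S_n$.
\end{fact}

Applying \eqref{eq:max} on each range $2^i\le n<2^{i+1}$, and \eqref{eq:tail} directly, we obtain
\begin{equation}\label{eq:events}
\P(E_{a,j}^c)\le6j\,e^{-\sqrt j/(4\sigma^2)},\qquad
\P(O_j^c)\le2K\exp\Big(-\frac{e^{j/2}}{2\sigma^2j^2}\Big).
\end{equation}

\begin{fact}[Wald's identity and \citealp{Lorden}]\label{fact:lorden}
Let $W_n$ be a random walk from $0$ whose i.i.d.\ steps have mean $1$ and finite variance. Let $\theta(x)=\inf\{n\ge0:W_n\ge x\}$. Then $x\le\E\theta(x)\le x+\E W_1^2$ for all $x\ge0$.
\end{fact}

\begin{fact}[{\citealp[Lemma~1]{KCG}}]\label{fact:kl}
Let two Gaussian instances $\phi,\phi'$ of variance $\sigma^2$ differ only in the mean of arm $a$, by $\delta$. For any policy, any bounded stopping time $\zeta$, and any event $\Omega$ determined by time $\zeta$,
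\[
\frac{\delta^2}{2\sigma^2}\E_\phi[N_a(\zeta)]\ge\mathrm{kl}\big(\P_\phi(\Omega),\P_{\phi'}(\Omega)\big)\ge\P_\phi(\Omega)\log\frac1{\P_{\phi'}(\Omega)}-\log2,
\]
where $\mathrm{kl}$ is the binary relative entropy.
\end{fact}

\begin{lemma}[Crossing a curved boundary]\label{lem:cross}
Let $b\ge2$, $|q|\le b$, $m>0$ and $W_n=n-qS_n$. With $n$ ranging over integers, define
\begin{align*}
n^+&=\max\Big(\{m/2\}\cup\{n\in[m/2,bm]:W_n-bS_n^2/n\le m+b\}\Big),\\
n^-&=\min\Big(\{2m\}\cup\{n\in[m/b,2m]:W_n+bS_n^2/n\ge m-b\}\Big).
\end{align*}
Then $\E n^+\le m+C$ and $\E n^-\ge m-C$, where $C$ depends only on $b$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $V=b+b\max_{m/b\le n\le bm}S_n^2/n$, where an empty maximum is $0$. By \eqref{eq:max},
\[
\P(V>b+bx)\le2e^{-x/(2\sigma^2b^2)}.
\]
Let $\theta$ be as in Fact~\ref{fact:lorden}, and let $Z(x)=\sup\{n\ge0:W_n\le x\}$. By construction,
\begin{equation}\label{eq:sandwich}
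n^+\le\max\{Z(m+V),m/2\},\qquad n^-\ge\min\{\theta(m-V),2m\}.
\end{equation}

For integers $i\ge1$ and $n\ge2i$, \eqref{eq:tail} gives $\P(Z(i)\ge n)\le e^{-n/C}$. Hence $\E Z(i)^2\le Ci^2$. Apply the strong Markov property at $\theta(m)$ and at $\theta(m-i)$. It shows that each of
\[
\big(Z(m+i)-\theta(m)\big)_+\qquad\text{and}\qquad\theta(m)-\theta(m-i)
\]
is at most $1$ plus a variable distributed as $Z(i)$. We split according to the value $i$ of $\lceil V\rceil$ and use Cauchy--Schwarz, which needs no independence. Both $\E[Z(m+V)-\theta(m)]$ and $\E[\theta(m)-\theta(m-V)]$ are then at most
\[
\sum_{i\ge1}Ci\,\P(\lceil V\rceil=i)^{1/2}\le C.
\]
By Fact~\ref{fact:lorden}, $\E Z(m+V)\le m+C$ and $\E\theta(m-V)\ge m-C$.

It remains to account for the truncations in \eqref{eq:sandwich}. The first adds at most $\frac m2\P(W_{\lceil m/2\rceil}>m)\le C$ to the expectation. The second removes at most $\E(\theta(m)-2m)_+\le1+\sum_{n\ge2m}\P(qS_n>n/2)\le C$.
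\end{proof}

\begin{lemma}\label{lem:Lambda}
We have $\sum_{\sqrt{\log T}<t\le T}e^{-\Lambda(t)}\le3$, and $\int_{8v^2}^{2^v}e^{-\Lambda(t)}dt\to1$ as $v\to\infty$.
\end{lemma}

\begin{proof}
The function $e^{-\Lambda}$ is nonincreasing, is at most $1$, and tends to $0$. Let $F(x)=\int_0^xe^{-\Lambda}$. Substituting $t=e^z$ on $[1,e^x]$ gives $F(e^x)=1+F(x)$ for $x\ge0$. Since $\log\log T\le\sqrt{\log T}$, the sum is at most $1+F(T)-F(\log\log T)=3$. For large $v$ the integral equals
\[
1-\big[F(8v^2)-F(v\log2)\big]=1-\big[F(\log\log(8v^2))-F(\log\log(v\log2))\big].
\]
The last two arguments tend to infinity and differ by $O(1)$, so the bracket tends to $0$.
\end{proof}

\section{Proofs in Section \ref{sec:regret}}\label{app:regret}

\subsection{Two lemmas for regular bonuses}

\begin{lemma}\label{lem:typical}
Consider a $\kappa$-regular bonus on an instance in $\G_K(\sigma,d,D)$. Let $j\ge j_0$, and let $t$ be any round in $[e^{j-2},e^j]$.
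\begin{itemize}
\item[(a)] On $O_j$, there is a round $t'\in[t/2,t)$ in which all indices are at most $\mu_*+2/j$.
\item[(b)] On $O_j\cap E_{a,j}$, we have $N_a(t-1)\ge j/C$ and $|\hat\mu_a(t-1)-\mu_a|\le d/16$.
\item[(c)] On $G_j$, if $A_t=a\ne*$, then $N_a(t-1)\le Cj$.
\item[(d)] On $G_j$, if $t$ is in block $j$, then $I_*(t)\ge\mu_*-1/j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At most $K\lceil e^{j/2}\rceil<t/2-1$ rounds pull an arm that has fewer than $e^{j/2}$ samples. So some $t'\in[t/2,t)$ pulls an arm with at least that many. Its empirical mean is at most $\mu_*+1/j$, and its bonus is at most $\kappa^{-1}(je^{-j/2})^{1/2}\le1/j$. This arm has the largest index in round $t'$.

(b) Let $n=N_a(t'-1)$. Either $n>\kappa\log t'$, or regularity and (a) give
\[
\kappa\sqrt{\log t'/n}\le c_a(t')\le D+2/j+j^{1/4}/\sqrt n .
\]
Since $\log t'\ge j-3$, both cases imply $N_a(t-1)\ge n\ge j/C$. On $E_{a,j}$ the error of $\hat\mu_a(t-1)$ is then at most $Cj^{-1/4}\le d/16$.

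(c) We have $I_a(t)\ge I_*(t)\ge\hat\mu_*(t-1)$, so (b) gives $c_a(t)\ge d/2$. By regularity, $N_a(t-1)\le\max\{1,4/(\kappa d)^2\}\log t$.

(d) By (c), at most $Cj$ rounds in $[e^{j-2},e^{j-1}]$ pull a sub-optimal arm. Hence $N_*(t-1)\ge e^{j/2}$, and $O_j$ gives $I_*(t)\ge\hat\mu_*(t-1)\ge\mu_*-1/j$.
\end{proof}

Call a round in block $j$ \emph{typical} if $j\ge j_0$ and $G_j$ holds. Suppose a sub-optimal arm $a$ is pulled in such a round, and let $n=N_a(t-1)$. Parts (b) and (d) give
\begin{equation}\label{eq:need}
c_a(t)\ge\Delta_a-\xi_{a,n}-1/j>0 .
\end{equation}

\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:typical}, fix $a\ne*$, $p\in(0,2]$, $y\ge d$ and $m\ge(\log T)/C$. Suppose every pull of $a$ in a typical round $t\le T$ satisfies
\begin{equation}\label{eq:curve}
n\Big(1-\frac{\xi_{a,n}+1/j}{y}\Big)^p\le m,
\end{equation}
where $n=N_a(t-1)$ and $j$ is the block of $t$. Then
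\[
\E[N_a(T)]\le m+\sum_{\sqrt{\log T}<t\le T}\P(\Gamma_{a,t})+C.
\]
\end{lemma}

\begin{proof}
\emph{Typical pulls.} At a typical pull, $z=(\xi_{a,n}+1/j)/y$ has $|z|\le1/8$. Hence
\begin{equation}\label{eq:taylor}
|(1-z)^p-1+pz|\le Cz^2.
\end{equation}
Also $n\le Cj$ by Lemma~\ref{lem:typical}(c), and $j\le2\log T$. So for a constant $b\ge\max\{2,p/y\}$, \eqref{eq:curve} implies
\[
n\le bm\qquad\text{and}\qquad n-(p/y)S_{a,n}-bS_{a,n}^2/n\le m+b.
\]
Thus $n\le n^+$, where $n^+$ is as in Lemma~\ref{lem:cross} with $q=p/y$.

Let $t_1$ be the maximum of $\lfloor\sqrt{\log T}\rfloor$ and all typical rounds $t\le T$ that pull $a$. Since $\sqrt{\log T}\le m/2+C$ and $n^+\ge m/2$, we have $N_a(t_1)\le n^++C$. Therefore $\E[N_a(t_1)]\le m+C$.

\emph{Later pulls.} The pulls of $a$ in $(t_1,T]$ are not typical. At most $e^{j_0}$ of them lie in blocks $j<j_0$. Those on $\Gamma_{a,t}$ are counted by the sum in the statement. Each remaining pull lies in a block $j\ge j_0$ where $G_j$ fails, and has $I_a(t)\ge I_*(t)>\mu_a+1/j$.

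If such a pull has $n=N_a(t-1)\ge j^4$, then $c_a(t)\le\kappa^{-1}j^{-3/2}\le1/(2j)$, which forces $\xi_{a,n}>1/(2j)$. Each value of $n$ occurs at most once. So the expected number of remaining pulls is at most
\[
\sum_{j\ge j_0}\Big(j^4\,\P(G_j^c)+\sum_{n\ge j^4}e^{-n/(8\sigma^2j^2)}\Big)\le C,
\]
by \eqref{eq:tail} and \eqref{eq:events}.
\end{proof}

\subsection{Distribution-dependent bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
Let $m=\alpha_a\Delta_a^{-1/\tau}\log T$.

\emph{Upper bound.} By \eqref{eq:need}, condition \eqref{eq:curve} holds with $p=1/\tau$ and $y=\Delta_a$. For $t$ in a block $j\ge j_0$, Proposition~\ref{prop:trap} gives
\[
\P(\Gamma_{a,t})\le Ct^{-\rho(\Delta_a-1/j)}\le Ct^{-\rho_a},
\]
because $\rho(\Delta_a-1/j)\ge\rho_a-C/j$ and $\log t\le j$. By Lemma~\ref{lem:count}, for any positive masses,
\begin{equation}\label{eq:master}
\E[N_a(T)]\le m+C\sum_{t\le T}t^{-\rho_a}+C .
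\end{equation}
The sum is bounded if $\rho_a>1$, and is $O(\log T)$ if $\rho_a=1$.

\emph{Lower bound.} We may assume that $T$ lies in a block $j\ge j_0$. On $G_j$, take $t'\in[T/2,T)$ from Lemma~\ref{lem:typical}(a), and let $n=N_a(t'-1)$. Part (b), applied at $t'$, gives $n\ge j/C\ge m/C$ and $|\xi_{a,n}|\le d/16$. From $I_a(t')\le\mu_*+2/j$ we get
\[
n\Big(1-\frac{\xi_{a,n}-2/j}{\Delta_a}\Big)^{1/\tau}\ge\frac{\alpha_a\log(T/2)}{\Delta_a^{1/\tau}}\ge m-C .
\]
Let $q=1/(\tau\Delta_a)$. If $n\le2m$, then \eqref{eq:taylor} gives $n-qS_{a,n}+bS_{a,n}^2/n\ge m-b$ and $n\ge m/b$ for a large enough constant $b$. Whether or not $n\le 2m$, it follows that $N_a(T)\ge n\ge n^-$ on $G_j$. By Lemma~\ref{lem:cross} and \eqref{eq:events},
\[
\E[N_a(T)]\ge\E n^--2m\,\P(G_j^c)\ge m-C.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
By Lemma~\ref{lem:typical}(b), typical rounds are separated. So \eqref{eq:need} holds for both $c^{\lin}$ and $c^{\sh}$. Thus \eqref{eq:curve} holds with each of
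\[
(p,y,m)=\Big(1,\ \Delta_a,\ \frac{\sigma^2h(T)}{2d\Delta_a}\Big),\qquad
(p,y,m)=\Big(2,\ \Delta_a+d,\ \frac{2\sigma^2\ell(T)}{(\Delta_a+d)^2}\Big).
\]
In view of Lemma~\ref{lem:count}, it remains to bound the trap probabilities.

Fix $t$ in a block $j\ge j_0$, and define
\[
U_t^{\sh}=\{\exists n:\xi_{*,n}+c^{\sh}_{t,n}\le-d+1/j\},\qquad
U_t^{\lin}=\{\exists n:\xi_{*,n}+c^{\lin}_{t,n}\le-d+1/j\}.
\]
Since $\Delta_a\ge d$,
\begin{equation}\label{eq:trapsplit}
\Gamma_{a,t}\subseteq U_t^{\sh}\cup\big(U_t^{\lin}\cap\Gamma_{a,t}\cap\{t\text{ is separated}\}\big).
\end{equation}
By \eqref{eq:line} and $h(t)\le4j$,
\[
\P(U_t^{\lin})\le e^{-h(t)(1-1/(jd))}\le Ce^{-h(t)}.
\]
Next let $w_n=c^{\sh}_{t,n}+d=\max\{\sigma\sqrt{2\ell(t)/n},d\}$. On $U_t^{\sh}$, some $n$ has $\xi_{*,n}\le-w_n+1/j\le-(1-\frac1{jd})w_n$. A union bound and $\ell(t)\le4j$ give
\[
\P(U_t^{\sh})\le\sum_{n\ge1}\exp\Big(-\Big(1-\frac2{jd}\Big)\max\Big\{\ell(t),\frac{nd^2}{2\sigma^2}\Big\}\Big)\le C\ell(t)e^{-\ell(t)}\le\frac{C}{t\log^2t}.
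\]
This is summable in $t$, which proves \eqref{eq:gap}.

Now let $K\ge3$ and let all gaps be at most $5d/4$. Suppose that $\Gamma_{a,t}$, $O_j$ and all $E_{a',j}$ with $a'\ne*$ hold. By Lemma~\ref{lem:typical}(b), the empirical means of the $K-1\ge2$ sub-optimal arms lie in
\[
\big[\mu_*-\tfrac54d-\tfrac1{16}d,\ \mu_*-d+\tfrac1{16}d\big].
\]
Also $\hat\mu_*(t-1)\le I_*(t)\le\mu_*-d+d/16$. The two largest empirical means therefore differ by at most $3d/8$, and round $t$ is not separated.

The event $U_t^{\lin}$ depends only on the rewards of the optimal arm, so it is independent of $E_{a',j}$ for $a'\ne*$. By \eqref{eq:trapsplit},
\[
\P(\Gamma_{a,t})\le\P(U_t^{\sh})+\P(O_j^c)+Ce^{-h(t)}\sum_{a'\ne*}\P(E_{a',j}^c).
\]
The first two terms are summable in $t$. Admissibility gives $e^{-h(t)}\le(1+\log t)/t$, so by \eqref{eq:events} the third term sums to at most $Cj^2e^{-\sqrt j/(4\sigma^2)}$ over block $j$. Hence $\sum_t\P(\Gamma_{a,t})\le C$.
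\end{proof}

\subsection{Minimax lower bounds}\label{app:lower}

All instances in this subsection are Gaussian with variance $\sigma^2$. Let $M(T)$ be the total number of sub-optimal pulls up to round $T$, and set
\[
m_T=\lceil\log^2T\rceil,\qquad x_\phi(T)=T\,\P_\phi\big(M(T)>T/2\big)+1/T .
\]
We consider only horizons large enough that $m_T\le T/4$. The next lemma shows that the usual information bound is already met by the first $m_T$ pulls of an arm. Rare runs of many mistakes can then be charged in addition.

\begin{lemma}\label{lem:change}
Let $\phi'$ be obtained from $\phi$ by raising the mean of a sub-optimal arm $a$ by $\delta>\Delta_a$. If $\E_\phi[N_a(T)]\le b\log T$, then
\[
\frac{\delta^2}{2\sigma^2}\E_\phi\min\{N_a(T),m_T\}\ge\log T-\log x_{\phi'}(T)-2b-\log2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be the earlier of $T$ and the $m_T$-th pull of $a$, so that $N_a(\zeta)=\min\{N_a(T),m_T\}$. The event $\Omega=\{N_a(T)<m_T\}$ is determined by time $\zeta$. Markov's inequality gives $\P_\phi(\Omega^c)\le b/\log T$.

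Arm $a$ is optimal under $\phi'$, so there $\Omega$ implies $M(T)>T/2$. Hence $\log(1/\P_{\phi'}(\Omega))\ge w$, where $w=\log(T/x_{\phi'}(T))\le2\log T$. Since $\P_\phi(\Omega)w\ge w-2b$, Fact~\ref{fact:kl} completes the proof.
\end{proof}

For the lower bound in Remark~\ref{rem:GL}, take $\delta=\Delta_a+d$. Then $\phi'$ has gaps at least $d$, so $x_{\phi'}(T)\le T^{o(1)}$ by Markov's inequality. Applying the lemma along any sequence on which $\E_\phi[N_a(T)]/\log T$ is bounded gives $\liminf\E_\phi[N_a(T)]/\log T\ge2\sigma^2/(\Delta_a+d)^2$.

We need one counting inequality. If $M(2^r)>2^{r-1}$ and $r\le i$, then $(0,M(2^i)]$ contains $(2^{r-2},2^{r-1}]$. These intervals are disjoint for different $r$. So for integers $1\le u\le i$ and any $0\le m\le2^{u-2}$,
\begin{equation}\label{eq:dyadic}
\E_\phi M(2^i)\ge\E_\phi\min\{M(2^i),m\}+\frac14\sum_{r=u}^ix_\phi(2^r)-1 .
\end{equation}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem \ref{thm:minimax}}]
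Let $J=2d^2/\sigma^2$, so that $r_K=(K-1)d/J$. In part (a) we may assume $R_T(\G,\pi)\le r_K\log T$, since otherwise there is nothing to prove. In part (b) we assume, for a contradiction, that
\begin{equation}\label{eq:contra}
R_T(\G,\pi)-r_KH^{\rm any}(T)\to-\infty .
\end{equation}
In either case $\E_\phi M(T)\le b\log T$ for all $\phi\in\G$. In (a) this holds at the given horizon with $b=r_K/d$. In (b) it holds at all horizons with some finite $b$. Below, $C$ may depend on $b$.

\medskip\emph{The case $K\ge3$.} Let $\phi$ have means $(d,0,\dots,0)$. For $a\ge2$, let $\phi^a$ be obtained by raising the mean of arm $a$ to $2d$. All these instances belong to $\G$. Lemma~\ref{lem:change} gives
\begin{equation}\label{eq:K3}
R_T(\phi,\pi)\ge\frac dJ\sum_{a=2}^K\big(\log T-\log x_{\phi^a}(T)\big)-C .
\end{equation}
By Markov's inequality, $x_{\phi^a}(T)\le2b\log T+1$. This proves (a).

For an anytime policy, \eqref{eq:dyadic} with $u=1$ and $m=0$ gives $\sum_{r=1}^i\sum_{a\ge2}x_{\phi^a}(2^r)\le Ci$ for all $i\ge2$. So there are infinitely many $r$ with $\sum_{a\ge2}x_{\phi^a}(2^r)\le2C$. At these horizons $T=2^r$, \eqref{eq:K3} gives $R_T(\G,\pi)\ge r_K\log T-O(1)$. This contradicts \eqref{eq:contra}.

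\medskip\emph{The case $K=2$.} Let $\phi_1$ have means $(d,0)$, and obtain $\phi_{l+1}$ from $\phi_l$ by raising the worse arm by $2d$. Every $\phi_l$ has gap exactly $d$. Put $f(T)=R_T(\G,\pi)/r_2$, so that $f(T)\ge J\,\E_{\phi_l}M(T)$ for all $l$. Lemma~\ref{lem:change} gives
\begin{equation}\label{eq:chain}
J\,\E_{\phi_l}\min\{M(T),m_T\}\ge\log T-\log x_{\phi_{l+1}}(T)-C .
\end{equation}

We average along this chain. For each $T$, the numbers $x_{\phi_l}(T)$ lie in $[1/T,T+1]$. By a diagonal argument, there is a sequence of $L\to\infty$ along which
\[
x(T)\triangleq\lim\frac1L\sum_{l=1}^Lx_{\phi_l}(T)
\]
exists for every $T$. Replacing $\phi_l$ by $\phi_{l+1}$ leaves this limit unchanged. By Jensen's inequality, the lower limit of the averages of $-\log x_{\phi_{l+1}}(T)$ is at least $-\log x(T)$.

For (a), use $M(T)\ge\min\{M(T),m_T\}+\frac T4\mathbf 1\{M(T)>T/2\}$. Take expectations, insert \eqref{eq:chain}, and average over $l$:
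\[
f(T)\ge\log T-\log x(T)+\frac J4x(T)-C .
\]
The function $Jx/4-\log x$ is bounded below on $(0,\infty)$. Hence $f(T)\ge\log T-C$, which proves (a).

For (b), let $v$ be a large integer, and let $u$ be the least integer with $2^{u-2}\ge v^2$. Then $2^u\le8v^2$, and $m_{2^i}\le2^{u-2}$ for all $i\le v$. Write $Y_i=\sum_{r=u}^ix(2^r)$, with $Y_{u-1}=0$. Combining \eqref{eq:dyadic} with \eqref{eq:chain} and averaging over $l$ gives
\[
f(2^i)\ge\log2^i-\log x(2^i)+\frac J4Y_i-C,\qquad u\le i\le v,
\]
where $C$ does not depend on $v$. Exponentiate and sum over $i$:
\begin{equation}\label{eq:kraft}
\sum_{i=u}^v2^ie^{-f(2^i)}\le e^C\sum_{i=u}^v(Y_i-Y_{i-1})e^{-JY_i/4}\le e^C\int_0^\infty e^{-Jy/4}dy=\frac{4e^C}J .
\end{equation}
On the other hand, Lemma~\ref{lem:Lambda} gives
\[
\sum_{i=u}^v2^ie^{-\Lambda(2^i)}\ge\int_{8v^2}^{2^v}e^{-\Lambda(t)}dt\longrightarrow1 .
\]
By \eqref{eq:contra}, $\Lambda(T)-f(T)\to\infty$. Since $u\to\infty$ with $v$, the left side of \eqref{eq:kraft} tends to infinity. This contradiction proves (b).
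\end{proof}

\section{Proofs in Section \ref{sec:risk}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:trap}}]
Put $L=\rho(y)\log t$. For real $n>0$, define
\[
\lambda(n)=\frac{y+(\alpha_*\log t/n)^\tau}{\sigma_*^2},\qquad \mathcal I(n)=\frac{\sigma_*^2\,n\,\lambda(n)^2}2 .
\]
The event in question is that $-S_{*,n}\ge\sigma_*^2n\lambda(n)$ for some $n$. For a fixed $n$ this has probability at most $e^{-\mathcal I(n)}$. If $\tau=1/2$, then $\mathcal I(n)\ge L+ny^2/(2\sigma_*^2)$, and a union bound finishes the proof.

Let $\tau>1/2$. We may assume $L\ge2\tau^2$, since otherwise $C=e^{2\tau^2}$ works. Set
\[
n_0=\alpha_*\Big(\frac{1-k}{ky}\Big)^{1/\tau}\log t,\qquad z=\log(n/n_0).
\]
Substitution gives
\begin{equation}\label{eq:psi}
\mathcal I(n)=L\,\psi(z)^2,\qquad\psi(z)=(1-k)e^{z/2}+ke^{-(\tau-1/2)z}.
\end{equation}
Here $\psi(0)=1$, $\psi'(0)=0$ and $\psi''\ge c\triangleq\min\{(1-k)/4,\,k(\tau-1/2)^2\}>0$. Hence $\psi(z)^2\ge1+cz^2$.

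For $i\in\mathbb Z$, let window $i$ consist of the $n$ with $i\le z\sqrt L<i+1$. Let $\lambda_i$ be the value of $\lambda$ at its right endpoint $n_0e^{(i+1)/\sqrt L}$. Within the window,
\[
1\ge\lambda_i/\lambda(n)\ge e^{-\tau/\sqrt L}\ge1-\tau/\sqrt L.
\]
So if $-S_{*,n}\ge\sigma_*^2n\lambda(n)$ for some $n$ in window $i$, then
\begin{align*}
-\lambda_iS_{*,n}-\frac{\lambda_i^2\sigma_*^2n}2
&\ge\mathcal I(n)\Big(1-\Big(1-\frac{\lambda_i}{\lambda(n)}\Big)^2\Big)\\
&\ge(L-\tau^2)(1+cz^2)\ \ge\ L-\tau^2+\frac c2\min\{i^2,(i+1)^2\}.
\end{align*}
Apply Fact~\ref{fact:ville} once per window and sum over $i$. The total is at most $Ce^{-L}$, with $C$ depending only on $\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:under}}]
The upper bounds follow from \eqref{eq:master}. For the lower bound, let $a$ be a sub-optimal arm with the smallest gap, so that $\rho_a=\rho_{\min}$. Fix $\varepsilon>0$ and put $y=\Delta_a+\varepsilon$.

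The event $\Omega_1=\{\xi_{a,n}>-\varepsilon\text{ for all }n\ge1\}$ has positive probability. Indeed, the walk $S_{a,n}+\varepsilon n$ tends to $+\infty$, so with positive probability its last global minimum occurs at some fixed time. The walk restarted at that time has the original law, and on this event it stays positive.

Let $\lambda$, $\mathcal I$ and $n_0$ be as in the preceding proof, with $t=T$. Take $n_T=\lceil n_0\rceil$ if $\tau>1/2$, and $n_T=1$ if $\tau=1/2$. Then $\mathcal I(n_T)=(\rho(y)+o(1))\log T$, by \eqref{eq:psi} in the first case and directly in the second. By the Gaussian tail asymptotics, the event
\[
\Omega_2=\{\xi_{*,n_T}+(\alpha_*\log T/n_T)^\tau\le-y\}
\]
has probability $T^{-\rho(y)+o(1)}$. It is independent of $\Omega_1$.

On $\Omega_1\cap\Omega_2$, every round $K<t\le T$ with $N_*(t-1)=n_T$ has $I_*(t)\le\mu_a-\varepsilon<I_a(t)$. Hence $N_*(T)\le n_T=O(\log T)$, and
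\[
R_T\ge\Delta_a(T-n_T)\,\P(\Omega_1)\P(\Omega_2)=T^{1-\rho(\Delta_a+\varepsilon)+o(1)} .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
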